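# Partially Observed Functional Data: The Exact Price of Systematically Missing Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of partially observed curves remains estimable when the observation window depends on the level of the curve, or on a polynomial component of it. The cost of this dependence is determined here. For curves with missing endings, the minimax risk over a Sobolev class is computed exactly, for every sample size, all endpoints and every quadratic loss. The pointwise risk is attained by an explicit reweighting of the fundamental-theorem-of-calculus (FTC) estimator of Liebl and Rameseder. The original FTC estimator is within a factor 4 of the optimum. For arbitrary windows around a common point, the dependence at most doubles the minimax risk, and under a natural covariance condition the factor is at most 4/3. All three constants are sharp. Without that condition the covariance function is not identified, and the largest possible ambiguity is computed exactly.

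## 1 Introduction

In many functional data sets, the curve $X_i$ is recorded only on a subset $D_i$ of its domain. Delaigle and Hall (2013) classify such curves, Kraus (2015) estimates their moments and principal components, and Kneip and Liebl (2020) reconstruct their missing parts. These works take the parts to be Missing Completely At Random (MCAR). Ofner et al. (2025) test this assumption and reject it for electricity prices. Aue et al. (2026) obtain near-minimax rates for Gauss–Markov curves that are missing at random.

Liebl and Rameseder (2019), henceforth LR, let $D_i$ depend on a polynomial component of $X_i$, such as its level. They remove this component by differentiating, average the available derivatives, and integrate back. For level dependence, the resulting FTC estimator is a continuous-time relative of the linear increments estimator of Diggle et al. (2007).

We ask how much accuracy is lost when MCAR is replaced by this weaker assumption, and how much more is lost by using the FTC estimator. Convergence rates cannot answer these questions, because for the mean both losses turn out to be constant factors. We therefore compute the minimax risks themselves.

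Three lines of work come closest. Ma et al. (2024) bound minimax errors for means, up to constants, under MCAR and contaminations of it. Semiparametric theory gives exact asymptotic variances near a fixed distribution (Robins et al., 1995; Berrett, 2024). Chen et al. (2020) approximate the best worst-case linear weights for a sampling design by semidefinite programming. To our knowledge, neither a closed-form finite-sample minimax risk for partially observed curves nor a sharp comparison of MCAR with the model of LR has been given before. As in LR, the observed parts are recorded completely and without noise.

Section 2 contains the setup and the results for the mean. Section 3 treats the covariance and shows that the covariance statement in Theorem 2.1 of LR needs an additional assumption. Section 4 works out an example. All proofs are in Appendix A.

## 2 Methodology

### 2.1 General Setup

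Fix $K\ge1$. Let $H$ be the Sobolev space of order $K$ on $[0,1]$, with norm

$$\|x\|^2=\sum_{k<K}x^{(k)}(0)^2+\int_0^1x^{(K)}(z)^2\,dz .$$

Let $S$ be the space of polynomials of degree less than $K$. The orthogonal projection $P$ onto $S$ maps $x$ to its Taylor polynomial at $0$. Put $H_0=\ker P$ and $H_s=\{x\in H_0:x=0\text{ on }[0,s]\}$, and let $Q_s$ be the orthogonal projection onto $H_s$.

A random curve $X\in H$ is observed on $[0,d]$, where $d>0$. Write $X=\xi+Y$ with $\xi=PX$. For $K=1$, $\xi$ is the level $X(0)$. We compare three nested models.

- **(M)** $X$ is independent of $d$.
- **(V⁺)** $Y$ is independent of $d$, and the cross-covariance of $\xi$ and $Y$ given $d$ does not depend on $d$.
- **(V)** $Y$ is independent of $d$.

Model (M) is MCAR. Model (V) is Violation (V$^K$) of LR together with MCAR, since $Y$ and their projection $X^{S_K^\perp}$ determine each other. Model (V⁺) covers curves that are shifted by a function of $d$, and it covers the simulation designs of LR.

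Until Theorem 2.5 we condition on the endpoints, ordered as $1\ge d_1\ge\dots\ge d_n>0$. The curves $X_1,\dots,X_n$ are then independent. Under (M) they have a common law. Under (V) the $Y_i$ have a common law. Under (V⁺) the pairs $(\xi_i,Y_i)$ also have a common cross-covariance.

Write $\operatorname{ave}$ for $n^{-1}\sum_{i=1}^n$. The mean $\mu=\operatorname{ave}\mathbb EX_i$ is unrestricted, and we fix the scale by requiring

$$\operatorname{ave}\mathbb E\|X_i-\mathbb EX_i\|^2\le1. \tag{1}$$

The target is $A\mu$, where $A\ne0$ is a bounded linear map from $H$ into a separable Hilbert space $E$. Evaluation at $t$ gives pointwise loss, and the embedding into $L^2$ gives integrated loss. The *risk* of an estimator $T$ is $n\,\mathbb E\|T-A\mu\|^2$. We write $R_M\le R_+\le R_V$ for the minimax risks in the three models, taken over all measurable estimators.

Let $N(s)=\#\{i:d_i>s\}$ and $p(s)=N(s)/n$. In Section 2.2 we assume that $A$ vanishes on $H_{d_1}$. Otherwise the target depends on a part of the domain that no curve covers, and all three minimax risks are infinite.

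### 2.2 Minimax FTC-Estimators

For $0\le s<d_1$ and $c\ge0$, define

$$\lambda_s(c)=\sup\Big\{\|Au\|^2+2c\langle Au,Ay\rangle+\frac{\|Ay\|^2}{p(s)}:\ u\in S,\ y\in H_s,\ \|u\|^2+\|y\|^2=1\Big\}.$$

Each minimax risk is determined by one least favorable point $s$.

**Theorem 2.1.** *For every $n$, all endpoints and every $A$ as above,*

$$R_M=\max\Big\{\|A\|^2,\ \max_s\lambda_s(0)\Big\},\qquad R_+=\max_s\lambda_s(1),\qquad R_V=\max_s\lambda_s\big(p(s)^{-1/2}\big).$$

Only $s=0$ and the endpoints below $d_1$ need to be checked, because $p$ is a step function and $H_s$ decreases in $s$.

For the target $\mu(t)$ with $0<t\le d_1$, Taylor's formula gives

$$\gamma:=\|AP\|^2=\sum_{k<K}\frac{t^{2k}}{(k!)^2},\qquad \Gamma(s):=\|AQ_s\|^2=\frac{(t-s)_+^{2K-1}}{(2K-1)\,((K-1)!)^2}.$$

With $\beta=\max_{s<t}\Gamma(s)/p(s)$, the theorem becomes

$$R_M=\max\{\gamma+\Gamma(0),\beta\},\qquad R_+=\max_{s<t}\left\|\begin{pmatrix}\gamma&\sqrt{\gamma\Gamma(s)}\\ \sqrt{\gamma\Gamma(s)}&\Gamma(s)/p(s)\end{pmatrix}\right\|,\qquad R_V=\gamma+\beta, \tag{2}$$

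where the matrix norm is the largest eigenvalue. In particular, $R_V$ equals the complete-data value $\gamma+\Gamma(0)$ if and only if $p(s)\ge(1-s/t)^{2K-1}$ for all $s<t$.

The value $R_V$ is attained by changing the way the derivatives are averaged.

**Definition 2.1 (Minimax FTC-mean).** Let

$$\alpha_k=\frac1{k-n\Gamma(d_k)/\beta}\in(0,1].$$

Put $m_1=X_1^{(K)}$ and, for $k\ge2$, $m_k=(1-\alpha_k)m_{k-1}+\alpha_kX_k^{(K)}$ on $[0,d_k]$. The estimator is

$$\widehat\mu_*(t)=\operatorname{ave}\xi_i(t)+\int_0^t\frac{(t-z)^{K-1}}{(K-1)!}\,m_{N(z)}(z)\,dz .$$

The choice $\alpha_k=1/k$ gives the estimator $\widehat\mu_{\rm FTC}$ of LR. The larger gains in Definition 2.1 move weight to the short curves while these are still observed, since the long curves must carry the rest of the integral alone. No tuning parameter is needed. If every curve reaches $t$, then $\widehat\mu_*(t)$ is the sample mean.

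**Theorem 2.2.** *Under (V), $\widehat\mu_*(t)$ is unbiased and minimax for $\mu(t)$, with maximal risk $\gamma+\beta$.*

The optimal weights depend on the target. The FTC estimator does not, and yet it is close to optimal for all targets at once.

**Theorem 2.3.** *In each of the three models and for every $A$, the maximal risk of $A\widehat\mu_{\rm FTC}$ is at most 4 times the minimax risk. In none of the models can 4 be lowered, even for $K=1$ and pointwise loss.*

For scalar targets the inequality behind this bound is a weighted Hardy inequality (Muckenhoupt, 1972). Lemma A.3 shows that the constant stays the same for operator-valued $A$.

### 2.3 Generalizations

We first drop the restriction to missing endings. Following LR, take a point $d_{\rm f}$ at which all curves are observed, and use Taylor coefficients at $d_{\rm f}$ to define the norm and $P$. Let $D_1,\dots,D_n$ be arbitrary fixed subsets of $[0,1]$, each containing an interval of positive length that contains $d_{\rm f}$. Gaps are allowed. The models and risks are defined as before.

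**Theorem 2.4.** *For all such windows and all $n$, $K$ and $A$,*

$$R_+\le\tfrac43R_M\qquad\text{and}\qquad R_V\le2R_M .$$

*Neither constant can be lowered, even for $K=1$, missing endings and pointwise loss. Over windows without a common point, $R_+/R_M$ is unbounded.*

Second, we return to missing endings and let them be random. Let $(X_i,d_i)$ be i.i.d., with a fixed law of $d$ on $(0,1]$, and now put $p(s)=\mathbb P(d>s)$ and $\mu=\mathbb EX$. In each model, take the laws with $\mathbb E\|X-\mu\|^2\le1$ and $\|\mu\|\le1$.

**Theorem 2.5.** *Suppose that $A$ vanishes on $H_\tau$ for some $\tau>0$ with $\mathbb P(d\ge\tau)>0$. As $n\to\infty$, the three minimax risks converge to the expressions in Theorem 2.1, with suprema over $s<\tau$. The limits are attained without knowledge of $p$.*

In the setup of LR this covers $\mu(t)$ for every $t<1$.

## 3 The Covariance under Violation (V)

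We keep the i.i.d. setting and assume that $p(s)>0$ for all $s<1$. Let $\sigma$ be the covariance function of $X$. Call two laws of $(X,d)$ *indistinguishable* if they give the same law to $(d,X|_{[0,d]})$.

Under (V⁺), $\sigma$ is identified. The laws of $\xi$ and $Y$ are identified, and $\operatorname{Cov}(\xi(r),Y(t)\mid d>t)=\operatorname{Cov}(\xi(r),Y(t))$ for $t<1$. Under (V) the last identity can fail. Let $Z$ be standard normal and independent of $d$, let $y\in H_s$ be smooth, and put

$$X^\pm=Z\,\big(y\pm\mathbf 1\{d\le s\}\big). \tag{3}$$

Both laws satisfy (V). They are indistinguishable, since a curve shows the constant $\pm Z$ if $d\le s$ and shows $Zy$ otherwise. Yet their variances at $t$ differ by $4y(t)\mathbb P(d\le s)$.

The example allows any law of $d$. Hence the covariance estimator of LR cannot be consistent under their formal condition $X^{S^\perp}\perp\!\!\!\perp O$ alone, and neither can any other estimator. The example does not affect their mean estimator or their simulations.

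The next theorem gives the exact size of this ambiguity. For $r,t\in[0,1]$, define $C:H_0\to S$ by $\langle u,Cy\rangle=u(r)y(t)+u(t)y(r)$.

**Theorem 3.1.** *Fix the law of $d$. Over all indistinguishable pairs of laws that satisfy (V) and $\mathbb E\|X-\mu\|^2\le1$, the supremum of the difference between their values of $\sigma(r,t)$ is*

$$w(r,t)=\sup_{0\le s\le1}\sqrt{1-p(s)}\;\|CQ_s\| .$$

*In particular, $w(t,t)=2\sup_s\{\gamma\,\Gamma(s)(1-p(s))\}^{1/2}$. At every sample size, every estimator of $\sigma(r,t)$ has worst-case root mean squared error at least $w(r,t)/2$.*

Thus the same function $\Gamma$ governs both moments. The maximum of $\Gamma/p$ determines the sampling error of the mean. The supremum of $\Gamma(1-p)$ determines an error in the variance that no sample size removes.

## 4 Example

Take the discrete design of LR with $K=1$: half of the curves end at $1/2$ and the others are complete. For $t=1$ we have $\gamma=\beta=1$, so $R_M=R_+=R_V=2$. This is also the minimax risk with complete data. Definition 2.1 gives

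$$\widehat\mu_*(1)=\operatorname*{mean}_{\text{all}}X_i(0)+\operatorname*{mean}_{\text{short}}\{X_i(\tfrac12)-X_i(0)\}+\operatorname*{mean}_{\text{long}}\{X_i(1)-X_i(\tfrac12)\}.$$

The FTC estimator averages the middle term over all curves. Since minimaxity is a worst-case property, it can still be the better choice at particular laws, for instance when the three terms are independent.

For the variance, $w(1,1)=1$. The pair (3) with $s=1/2$ and $y(t)=(t-\frac12)_+$ attains this value, with $\sigma(1,1)=5/4$ and $\sigma(1,1)=1/4$. Under both laws the FTC covariance estimator converges to $3/4$.

## A Appendix

### A.1 Auxiliary Results

A superscript $\circ$ denotes centering. Call bounded operators $W_1,\dots,W_n:H\to E$ *feasible* if $\operatorname{ave}W_i=A$ and $W_ix=0$ whenever $x$ vanishes on the $i$-th window. Then $T_W=\operatorname{ave}W_iX_i$ is a function of the data. Call them *balanced* if, in addition, $W_iP=AP$ for all $i$.

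**Lemma A.1.** *$T_W$ is unbiased, with risk $\operatorname{ave}\mathbb E\|W_iX_i^\circ\|^2$, under (M) if $W$ is feasible and under (V) if $W$ is balanced. Suppose also that*

$$\operatorname{ave}\|W_ix\|^2\le B\|x\|^2\quad\text{for all }x\in H. \tag{4}$$

*Then the risk is at most $B$ under (M) if $W$ is feasible, and under (V⁺) if $W$ is balanced.*

**Proof.** Unbiasedness under (M) is clear. In the balanced case, $\mathbb ET_W=\operatorname{ave}(A\mathbb E\xi_i+W_i\mathbb EY_1)=A\mu$. Independence gives the formula for the risk.

In both cases of the last claim, the risk equals $n^{-2}\sum_{i,j}\mathbb E\|W_iX_j^\circ\|^2$. This is immediate under (M). Under (V⁺),

$$\mathbb E\|W_iX_j^\circ\|^2=\mathbb E\|A\xi_j^\circ\|^2+2\mathbb E\langle A\xi_j^\circ,W_iY_j^\circ\rangle+\mathbb E\|W_iY_j^\circ\|^2 ,$$

where the first term depends only on $j$ and the others only on $i$. Now apply (4) and (1). ∎

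The existence statement in the next lemma is a case of interpolation in nest algebras (Lance, 1969; Katsoulis et al., 1993). We give a constructive proof in the style of the Riccati recursions of $H^\infty$ estimation (Hassibi et al., 1999).

**Lemma A.2.** *Let $|\cdot|$ be an equivalent Hilbert norm on $H$, and let the linear map $L:H\to E$ satisfy*

$$\|Lx\|^2\le|x|^2\quad(x\in H),\qquad \|Ly\|^2\le p(s)|y|^2\quad(y\in H_s,\ 0\le s\le1). \tag{5}$$

*Then there are bounded operators $V_k$ that vanish on $H_{d_k}$, with $\operatorname{ave}V_k=L$ and $\operatorname{ave}\|V_kx\|^2\le|x|^2$.*

**Proof.** Projections and adjoints refer to $|\cdot|$. Let $\Pi_k$ project onto $H_{d_k}$, let $\Pi_{n+1}=I$, and put $\Delta_k=\Pi_{k+1}-\Pi_k$. The $\Delta_k$ are mutually orthogonal projections. Put $M_k=kI-nL\Pi_kL^*$. Since $np(d_k)\le k-1$, condition (5) gives $L\Pi_1=0$, $M_1=I$, and $M_k\succeq I$ for $k\le n+1$. Moreover,

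$$M_k=(M_{k+1}-I)+nL\Delta_kL^*. \tag{6}$$

Starting from $V_{n+1}=0$, define $V_k$ by

$$M_kV_k=(M_{k+1}-I)V_{k+1}+nL\Delta_k . \tag{7}$$

By downward induction, $V_k$ vanishes on $H_{d_k}$. Summing (7) over $k$ gives $\sum_kV_k=nL$.

Fix $x$, and put $v_k=V_kx$ and $\Phi_k=\langle M_kv_k,v_k\rangle$. By (7), the Cauchy–Schwarz inequality and (6),

$$\Phi_k=\langle(M_{k+1}-I)v_{k+1},v_k\rangle+n\langle L\Delta_kx,v_k\rangle\le\big(\Phi_{k+1}-\|v_{k+1}\|^2+n|\Delta_kx|^2\big)^{1/2}\,\Phi_k^{1/2}.$$

Hence $\Phi_k-\Phi_{k+1}+\|v_{k+1}\|^2\le n|\Delta_kx|^2$. Sum over $k$, and use $\Phi_1=\|v_1\|^2$ and $\Phi_{n+1}=0$. ∎

Now take the $\Delta_j$ for the norm $\|\cdot\|$, and put $p_j=j/n$ and $J_k=\sum_{j\ge k}\Delta_j/p_j$. Then $\widehat\mu_{\rm FTC}=\operatorname{ave}J_kX_k$ on $[0,d_1]$, and the operators $AJ_k$ are balanced.

**Lemma A.3.** *If $L$ satisfies (5) for the norm $\|\cdot\|$, then $\operatorname{ave}\|LJ_kx\|^2\le4\|x\|^2$.*

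**Proof.** With $x_j=\Delta_jx$, expanding the square gives

$$\operatorname{ave}\|LJ_kx\|^2=\sum_{j,l}\frac{\langle Lx_j,Lx_l\rangle}{\max(p_j,p_l)}. \tag{8}$$

For $q,q'>0$ and $h=\log(q/q')$,

$$\frac1{\max(q,q')}=\frac{e^{-|h|/2}}{\sqrt{qq'}},\qquad \int_{\max(q,q')}^\infty\frac{4\sqrt{qq'}}{r^3}\,dr=\frac{2e^{-|h|}}{\sqrt{qq'}} .$$

The function $2e^{-|h|}-e^{-|h|/2}$ has Fourier transform $4/(1+\omega^2)-4/(1+4\omega^2)\ge0$. So the second kernel minus the first is positive semidefinite, and (8) is at most

$$\int_0^\infty4r^{-3}\|Lz_r\|^2\,dr,\qquad z_r=\sum_{j:\,p_j\le r}\sqrt{p_j}\,x_j .$$

For $r<1$ and $m=\lfloor nr\rfloor$ we have $z_r\in H_{d_{m+1}}$ and $p(d_{m+1})\le r$. Thus (5) gives $\|Lz_r\|^2\le r\|z_r\|^2$, and this also holds for $r\ge1$. The integral is therefore at most

$$4\sum_jp_j\|x_j\|^2\int_{p_j}^\infty r^{-2}dr\le4\|x\|^2.\qquad∎$$

**Lemma A.4.** *For arbitrary windows with $R_M<\infty$, there are feasible operators that satisfy (4) with $B=R_M$.*

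**Proof.** Let $F\subset H$ be a nonzero finite-dimensional subspace. Let $\mathcal W_F$ be the set of $n$-tuples of linear maps $F\to A(F)$ that satisfy the feasibility conditions on $F$. Take $X_i$ i.i.d. $N(\theta,\Sigma)$ in $F$, with $\theta$ unknown and $\Sigma$ known, positive definite and of trace one.

Observing $X_i$ on $D_i$ means observing it modulo the elements of $F$ that vanish on $D_i$. This is a Gaussian linear model with known covariance. Since $R_M<\infty$, the parameter $A\theta$ is identifiable. Its generalized least squares estimator has the form $T_W$ with $W\in\mathcal W_F$. It is minimax, because its constant risk is the limit of Bayes risks under diffuse normal priors. Hence

$$\inf_{W\in\mathcal W_F}f(W,\Sigma)\le R_M,\qquad f(W,\Sigma)=\operatorname{tr}(\Sigma\operatorname{ave}W_i^*W_i).$$

The bound extends to singular $\Sigma$ of trace one, because $(1-\varepsilon)f(W,\Sigma)\le f(W,(1-\varepsilon)\Sigma+\varepsilon I/\dim F)$.

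The function $f$ is continuous, convex in $W$, and linear in $\Sigma$ on a compact convex set. The minimax theorem (Sion, 1958) gives $\inf_W\max_\Sigma f\le R_M$. The infimum is attained by coercivity. So some $W^F\in\mathcal W_F$ satisfies (4) on $F$.

Extend $W^F$ by zero on $F^\perp$. These tuples form a bounded net, directed by inclusion, which has a cluster point in the weak operator topology. Every $x\in H$ eventually lies in $F$. The feasibility conditions therefore pass to the cluster point, and so does (4), by weak lower semicontinuity of the norm. ∎

### A.2 Proofs of the Theorems

We repeatedly use the following fact, which also comes from diffuse normal priors. Given independent samples of sizes $n_j$ from $N(\theta_j,1)$, the minimax mean squared error for $\sum_j\theta_je_j$, with known $e_j\in E$, is $\sum_j\|e_j\|^2/n_j$.

**Proof of Theorem 2.1.**

**I: Lower bounds.** Let $Z_i$ be i.i.d. $N(\theta,1)$. The family $X_i=Z_ix$ with $\|x\|=1$ gives $R_M\ge\|Ax\|^2$.

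Now fix $s<d_1$, and put $p=p(s)$ and $I_i=\mathbf 1\{d_i>s\}$. Take $u\in S$ and $y\in H_s$ with $\|u\|^2+\|y\|^2=1$. The family

$$X_i=Z_i\,(y+I_iu/\sqrt p) \tag{9}$$

satisfies (V) and (1), and it has $\mu=\theta(y+\sqrt p\,u)$. Curves with $I_i=0$ vanish on their windows, so only $np$ of the $Z_i$ are seen. Hence $R_V\ge\|A(u+y/\sqrt p)\|^2$, whose supremum over $u,y$ is $\lambda_s(p^{-1/2})$. For $u=0$ the family satisfies (M), so $R_M\ge\|AQ_s\|^2/p$. This suffices for (M), because $\lambda_s(0)=\max\{\|AP\|^2,\|AQ_s\|^2/p\}$.

For (V⁺), introduce a second parameter $\eta$ and take

$$X_i=Z_i(u+y)+(\eta-\theta)(1-I_i)u. \tag{10}$$

This family satisfies (V⁺) and (1), and $\mu=\theta(y+pu)+\eta(1-p)u$. The data are functions of $np$ draws from $N(\theta,1)$ and $n(1-p)$ draws from $N(\eta,1)$. Hence

$$R_+\ge\frac{\|A(y+pu)\|^2}p+(1-p)\|Au\|^2=\|Au\|^2+2\langle Au,Ay\rangle+\frac{\|Ay\|^2}p .$$

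In each of parts II–IV, $B_0$ is the claimed minimax risk and $B>B_0$ is arbitrary.

**II: Upper bound under (M).** The map $L=A/\sqrt B$ satisfies (5). Apply Lemma A.2, and then Lemma A.1 with $W_k=\sqrt B\,V_k$.

**III: Upper bound under (V⁺).** On $S\times H_0$ put

$$\varphi(u,y)=B\|u\|^2+B\|y\|^2-\|Au\|^2-2\langle Au,Ay\rangle .$$

For $s<d_1$ and $y\in H_s$, the definition of $B_0$ gives

$$\varphi(u,y)\ge(B-B_0)(\|u\|^2+\|y\|^2)+\|Ay\|^2/p(s).$$

So $q(y)=\min_u\varphi(u,y)$ is a quadratic form with $(B-B_0)\|y\|^2\le q(y)\le B\|y\|^2$, and $\|Ay\|^2\le p(s)q(y)$ on $H_s$. Lemma A.2 therefore applies to $L=AQ_0$ and $|u+y|^2=\|u\|^2+q(y)$. The operators $W_k=AP+V_kQ_0$ are balanced, and

$$\operatorname{ave}\|W_k(u+y)\|^2\le\|Au\|^2+2\langle Au,Ay\rangle+q(y)\le B\|u+y\|^2 .$$

Lemma A.1 completes this part.

**IV: Upper bound under (V).** We have $\lambda_s(p(s)^{-1/2})=\|APA^*+AQ_sA^*/p(s)\|$. Hence $\Lambda=(BI-APA^*)^{1/2}$ is invertible and $AQ_sA^*\preceq p(s)\Lambda^2$. Since $p(0)=1$, the map $L=\Lambda^{-1}AQ_0$ satisfies (5) for the norm $\|\cdot\|$. With $V_k$ from Lemma A.2, the operators $W_k=AP+\Lambda V_kQ_0$ are balanced.

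The identity $APA^*+\Lambda^2=BI$ implies $\|Au+\Lambda e\|^2\le B(\|u\|^2+\|e\|^2)$ for $u\in S$ and $e\in E$. The $Y_k$ have a common law, so by Lemma A.1 the risk is at most

$$B\big(\operatorname{ave}\mathbb E\|\xi_k^\circ\|^2+\mathbb E\operatorname{ave}\|V_kY_1^\circ\|^2\big). \tag{11}$$

By Lemma A.2 and (1), this is at most $B$. ∎

**Proof of Theorem 2.2.** In part IV we may take $B=\gamma+\beta$, because $\Lambda=\sqrt\beta>0$. Then $M_k=1/\alpha_k$, and solving (7) gives

$$\Lambda V_k=n\alpha_k\sum_{j\ge k}\ \prod_{l=k+1}^j(1-\alpha_l)\;AQ_0\Delta_j .$$

With $d_{n+1}=0$, the number $AQ_0\Delta_jx$ is the integral of $(t-z)^{K-1}x^{(K)}(z)/(K-1)!$ over $(d_{j+1},d_j)\cap(0,t)$. On this set $N(z)=j$. The coefficient of $X_k^{(K)}$ in $m_j$ is $\alpha_k\prod_{l=k+1}^j(1-\alpha_l)$. Hence $T_W=\widehat\mu_*(t)$. ∎

**Proof of Theorem 2.3.** Lemma A.3 with $L=A/\sqrt{R_M}$, together with Lemma A.1, bounds the risk by $4R_M$ under both (M) and (V⁺). Under (V), take $\Lambda$ and $L$ from part IV. Then $AJ_k=AP+\Lambda LJ_kQ_0$, so (11) holds with $V_k=LJ_k$. Lemma A.3 bounds it by $4B$, and we let $B\downarrow R_V$.

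For sharpness, take $K=1$, $t=1$, $c=1/(2m)$ and $n>2m$. Let $d_k=1-(k-1)c$ for $k\le m$, and $d_k=1/2$ otherwise. By (2), $R_V=1+nc$.

Let $x\in H_0$ have derivative $v_j/\sqrt c$ on $(d_{j+1},d_j)$ for $j\le m$, and derivative zero elsewhere. Here $v_j\propto j^{-1/2}$ and $\sum v_j^2=1$. By (8), the FTC risk at the MCAR law $X_i=Z_ix$ is $nc\,\kappa_m$, where

$$\kappa_m=\sum_{j,l\le m}\frac{v_jv_l}{\max(j,l)}=\frac{4\log m+O(1)}{\log m+O(1)} .$$

In every model, the ratio to the minimax risk is thus at least $nc\,\kappa_m/(1+nc)$. Let $n\to\infty$ and then $m\to\infty$. ∎

**Proof of Theorem 2.4.**

**I: The bounds.** We may assume $B=R_M<\infty$. Take $W$ from Lemma A.4. By convexity, $\|A\|^2\le B$. A function that vanishes on $D_i$ lies in $\ker P$, so the operators $W_i'=AP+W_i(I-P)$ are balanced. Under (V) their risk is at most

$$2\operatorname{ave}\mathbb E\|A\xi_i^\circ\|^2+2\,\mathbb E\operatorname{ave}\|W_iY_1^\circ\|^2\le2B .$$

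For (V⁺), take $u\in S$ and $y\in\ker P$. Put $a=\|u\|^2$, $b=\|y\|^2$ and $M=A^*A/B$. Then

$$\operatorname{ave}\|W_i'(u+y)\|^2\le B\big(\langle Mu,u+2y\rangle+b\big).$$

Since $0\preceq M\preceq I$, we have $\|2M-I\|\le1$. Therefore

$$\langle Mu,u+2y\rangle\le\frac a2+\frac12\sqrt{a(a+4b)}\le\frac a2+\frac14\Big(3a+\frac{a+4b}3\Big)=\frac{4a+b}3 .$$

So $W'$ satisfies (4) with constant $4B/3$, and Lemma A.1 applies.

**II: Sharpness.** Use (2) with $K=1$. For $t=1/2$ and endpoints $(1,\varepsilon,\varepsilon)$, we get $R_M=3/2$, while $R_+\to2$ as $\varepsilon\to0$. For $t=2/n$ and endpoints $(1,1/n,\dots,1/n)$, we get $R_M=1+2/n$ and $R_V=2$.

**III: No common point.** Take $K=1$, the norm of Section 2.1, $Ax=x(1)-x(0)$ and $n=2m+1$. Observe $m$ curves on $[0,\frac13]$, $m$ curves on $[\frac23,1]$, and one curve completely. The difference of the two group means, at $1$ and at $0$, gives $R_M\le3n/m\le9$.

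Let $y\in H_0$ have derivative $\sqrt3\,\mathbf 1_{[1/3,2/3]}$. Put $X_i=Z_iy-\theta y(1)$ in the second group and $X_i=Z_iy$ otherwise. This family satisfies (V⁺) and (1), and $A\mu=\theta/\sqrt3$. Only the complete curve carries information about $\theta$, so $R_+\ge n/3$. ∎

**Proof of Theorem 2.5.** Let $R$ be the claimed limit, and note that $\|A\|^2\le R<\infty$. In this proof the endpoints are not ordered.

For the lower bound, multiply the families $Z_ix$, (9) and (10) by $\kappa<1$, using the population value of $p$. They satisfy the constraints when $(\theta,\eta)$ is near zero. Their Fisher information per curve is at most $1$, $p$ and $\operatorname{diag}(p,1-p)$, respectively, with $\eta$ omitted if $p=1$. By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), the limit inferior of the minimax risk is at least the Cramér–Rao bound. That bound is at least $\kappa^2$ times the corresponding bound in part I of the proof of Theorem 2.1. Take suprema and let $\kappa\to1$.

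For the upper bound, let $\Omega=\{\max_id_i\ge\tau\}$. On $\Omega$, let $\widehat R$ be the value in Theorem 2.1 for the observed endpoints, and use the linear estimator constructed there with $B=\widehat R+1/n$. Off $\Omega$, use $0$. Terms with $s\ge\tau$ do not increase $\widehat R$, and $\widehat R\le n\|A\|^2$.

The function $p$ is bounded away from zero on $[0,\tau)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, its empirical version is uniformly within any fixed distance of it, outside an event of exponentially small probability. One endpoint changes the empirical version by at most $1/n$. Hence $\mathbb E[\widehat R\mathbf 1_\Omega\mid d_i]\le R+o(1)$, uniformly in $d_i$.

Put $a(d)=\mathbb E[X\mid d]-\mu$ and $v(d)=\mathbb E[\|X-\mathbb E[X\mid d]\|^2\mid d]$, so that $\mathbb E\|a(d)\|^2+\mathbb Ev(d)\le1$. Given endpoints in $\Omega$, the estimator is unbiased for $A\mu+A\operatorname{ave}a(d_i)$. Its conditional variance is at most $B\operatorname{ave}v(d_i)/n$. Uniformly over the model, the risk is therefore at most

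$$(R+o(1))\,\mathbb Ev(d)+\|A\|^2\,\mathbb E\|a(d)\|^2+n\|A\|^2\,\mathbb P(\Omega^c)\le R+o(1).\qquad∎$$

**Proof of Theorem 3.1.** The observed law determines the law of $\xi$. By conditioning on $d>s$, it also determines the law of $Y|_{[0,s]}$ for each $s<1$, and hence the law of $Y$. So only the last term in

$$\sigma(r,t)=\operatorname{Cov}(\xi(r),\xi(t))+\operatorname{Cov}(Y(r),Y(t))+\mathbb E\langle\xi^\circ,CY^\circ\rangle$$

can differ between indistinguishable laws.

**I: Upper bound.** Let $s_j=j/m$, and let $\mathcal F_j$ be generated by $Y|_{[0,s_j]}$. For $0\le j<m$ put $U_j=\mathbb E[Y\mid\mathcal F_{j+1}]-\mathbb E[Y\mid\mathcal F_j]$. These martingale differences sum to $Y^\circ$. Since $(I-Q_{s_j})Y$ is $\mathcal F_j$-measurable, $U_j\in H_{s_j}$.

The variable $\widehat Y=\sum_j\mathbf 1\{d\ge s_{j+1}\}U_j$ is a function of the observation, and this function depends only on the law of $Y$. Thus the observed law determines $\mathbb E\langle\xi^\circ,C\widehat Y\rangle$. By the independence of $Y$ and $d$ and the orthogonality of martingale differences,

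$$\mathbb E\|C(Y^\circ-\widehat Y)\|^2=\sum_j\mathbb P(d<s_{j+1})\,\mathbb E\|CU_j\|^2\le w_m^2\,\mathbb E\|Y^\circ\|^2,$$

where $w_m=\max_j\sqrt{1-p(s_{j+1})}\,\|CQ_{s_j}\|$. It follows that

$$|\mathbb E\langle\xi^\circ,C(Y^\circ-\widehat Y)\rangle|\le w_m\big(\mathbb E\|\xi^\circ\|^2\,\mathbb E\|Y^\circ\|^2\big)^{1/2}\le w_m/2 .$$

So indistinguishable laws differ in $\sigma(r,t)$ by at most $w_m$. The operator $C$ has finite rank and $s\mapsto Q_s$ is strongly continuous. Hence $s\mapsto\|CQ_s\|$ is uniformly continuous, and $\limsup_mw_m\le w(r,t)$.

**II: Lower bound.** Fix $s<1$ with $q=1-p(s)>0$. Choose unit vectors $u\in S$ and $y\in H_s$ with $\langle u,Cy\rangle=\|CQ_s\|$. With $Z$ as in (3), put

$$X^\pm=\frac Z{\sqrt2}\Big(y\pm\frac{\mathbf 1\{d\le s\}}{\sqrt q}\,u\Big).$$

These laws are centered, satisfy (V) and $\mathbb E\|X^\pm\|^2=1$, and are indistinguishable for the same reason as (3). Their values of $\sigma(r,t)$ differ by $\sqrt q\,\|CQ_s\|$. Any estimator has the same distribution under both laws, so under one of them its root mean squared error is at least half this difference. Take the supremum over $s$. ∎
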